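\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Minimax Rates of Catastrophic Forgetting under Bounded Memory via Algorithmic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much catastrophic forgetting is forced on a continual learner by the size of its memory? We answer this question for convex, Lipschitz and smooth losses, without assuming a model architecture or a common minimizer of the tasks. Forgetting and the failure to learn new tasks add up to the task conflict $\Delta$, which joint training also pays, plus the gap to joint training. Consider $T$ tasks with $n$ samples each and a memory the size of $m$ examples. For tasks in arbitrary order, we show that the optimal gap over all learners is $\Theta(1/\sqrt{nT}+1/m+\sqrt{\Delta/m})$ in normalized units. A replay buffer with one additional vector attains it. For independent and identically distributed tasks, the optimal gap is $1/\sqrt{nT}+T^{-1/4}(m+T)^{-1/2}$ up to logarithmic factors. In particular, a one-pass learner that stores six vectors and no examples attains the rate $\widetilde O(T^{-3/4})$ once $n\ge\sqrt T$. SGD suffers $\Omega(T^{-1/2})$ under every predetermined learning-rate schedule, and even a memory of $T$ examples cannot improve the exponent $3/4$. The upper bounds are dimension-free and rest on algorithmic stability. The lower bounds allow any use of the memory and unlimited computation.
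\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Worst-case gap $\Ex$ to joint training for convex losses with $L=\beta=B=1$. The memory has the size of $m$ examples, apart from a constant number of parameter vectors, and $\Delta\le2$ is the task conflict. Absolute constants and the additive statistical term $1/\sqrt{nT}$ are omitted. The notation $\widetilde\Omega$ hides logarithmic factors.}
\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Tasks} & \textbf{Learner} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Arbitrary & best possible, $m\ge1$ & $1/m+\sqrt{\Delta/m}$ \ (Thm.~\ref{thm:arb-up}) & $1/m+\sqrt{\Delta/m}$ \ (Thm.~\ref{thm:arb-low})\\
\midrule
I.i.d. & SGD, any schedule & -- & $T^{-1/2}$ \ (Thm.~\ref{thm:sgd})\\
I.i.d. & best possible, $0\le m\le T$ & $T^{-3/4}\sqrt{\log T}$ \ (Thm.~\ref{thm:iid-up}a) & $\widetilde\Omega(T^{-3/4})$ \ (Thm.~\ref{thm:iid-low})\\
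I.i.d. & best possible, $m\ge T$ & $T^{-1/4}m^{-1/2}$ \ (Thm.~\ref{thm:iid-up}b) & $\widetilde\Omega(T^{-1/4}m^{-1/2})$ \ (Thm.~\ref{thm:iid-low})\\
\bottomrule
\end{tabular}
\end{table}

In continual learning (CL), tasks arrive one at a time and the learner cannot return to earlier ones. Its main obstacle is \textit{catastrophic forgetting}~\cite{mccloskey}: training on later tasks destroys what was learned before. With unlimited memory, one could keep all the data and train jointly. The basic question is therefore how close to joint training a learner can come with a given memory.

Most existing theory studies a fixed algorithm instead. Sharp rates are known when tasks are randomly ordered and share a minimizer~\cite{evron25,attia,derezinski,schliserman}. For general tasks, Zheng et al.~\cite{zheng} recently bounded the population forgetting of stochastic gradient descent (SGD) through algorithmic stability, under three learning-rate schedules. Their bounds contain a gradient alignment term that depends on the trajectory and is not itself bounded. They also observe that the schedule that forgets least has the lowest accuracy. This leaves open whether another schedule, or another algorithm, can both learn and retain, and how much memory that takes.

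In this work, we answer these questions for the convex loss class of~\cite{zheng}. We add to forgetting the suboptimality on each task at the time it is learned. The sum equals a task conflict $\Delta$, which does not depend on the learner, plus the gap $\Ex$ between the final model and joint training. We then determine the minimax value of $\Ex$ over all learners with a given number of bits.

Table~\ref{tab:results} summarizes the results. In arbitrary order, the gap decays as $1/m$ until the memory reaches $m\approx1/\Delta$, and as $\sqrt{\Delta/m}$ afterwards. The memory required does not grow with the number of tasks. For i.i.d.\ tasks, the same formula holds up to logarithms with $\Delta$ replaced by $1/\sqrt T$ and $m$ by $m+T$. The stream thus acts as a free buffer of $T$ examples, although SGD cannot take full advantage of it.

Our contributions are the following.
\begin{itemize}
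\item For arbitrary task sequences, we determine the minimax gap up to absolute constants, jointly in the memory, sample size, number of tasks, conflict, Lipschitz constant and smoothness.
\item For i.i.d.\ tasks, we give a replay-free learner with rate $\widetilde O(T^{-3/4})$, and we prove that no learning-rate schedule takes SGD below $T^{-1/2}$.
\item We prove that this learner is optimal up to logarithms among all learners with a memory of at most $T$ examples, and we determine the optimal rate for larger memories as well.
\end{itemize}

\section{Related Work}

\textbf{Empirical studies in CL.}
Practical methods spend their memory on parameter importance~\cite{ewc}, on examples that constrain the gradient~\cite{gem}, or on examples together with past predictions~\cite{der}. Knowledge-adaptation priors~\cite{kprior} use past predictions to reconstruct the gradient of the past objective. Our replay learner follows this idea, which is also related to the control variates of SVRG~\cite{svrg} and DANE~\cite{dane}. What is new there is the guarantee and its optimality. Our replay-free learner builds on streaming SVRG~\cite{frostig} and on the running gradient average of ROOT-SGD~\cite{root}. Those works assume strong convexity and measure the risk on fresh data. We assume no strong convexity and compete on the particular tasks that were seen.

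\textbf{Theoretical analysis of CL.}
For jointly realizable tasks in random order, a line of work beginning with~\cite{evron22} has reached the rate $O(1/T)$ for linear regression and $\widetilde O(1/T)$ for smooth convex losses~\cite{evron25,attia,derezinski,schliserman}. Without a common minimizer, the last-iterate risk bound of~\cite{schliserman} is $\widetilde O(T^{-1/2})$. A tradeoff between memory and risk is known for structural regularization in linear regression~\cite{liwu}, and generalization bounds are known for replay~\cite{gong,peng}. These results concern specified families of algorithms.

\textbf{Memory lower bounds.}
Chen, Papadimitriou and Peng~\cite{cpp} prove that PAC learning every task in a sequence can require memory linear in the number of tasks. We follow them in measuring memory against the description length of an example, but we study the average risk for convex losses. Dagan, Kur and Shamir~\cite{dks} prove quadratic memory lower bounds for streaming linear prediction. Andoni et al.~\cite{andoni} give bounds for streaming SVM optimization that differ by polynomial factors. Our constructions use maxima over well-separated directions, as in~\cite{feldman}, and orthogonal sign patterns, as in sketching lower bounds~\cite{lww}.

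Our starting point is~\cite{zheng}, from which we take the data model, the forgetting measure and the use of stability. We depart from it in three ways: (1) our bounds contain no trajectory-dependent term; (2) they control learning and forgetting together; and (3) they are matched by lower bounds for all algorithms.

\section{Preliminary}

\subsection{Continual Learning Setting}

There are $T\ge2$ tasks. Task $t$ consists of a distribution $\mathcal D_t$ on $\mathcal Z=\{0,1\}^b$ and a dataset $S_t$ of $n\ge2$ examples drawn from it. Given the distributions, all examples are independent. For a loss $f:\R^d\times\mathcal Z\to\R$, write
\[
R_t(w)=\E_{z\sim\mathcal D_t}f(w;z),\qquad f_t(w)=\frac1n\sum_{z\in S_t}f(w;z),\qquad \bar R=\frac1T\sum_{t=1}^TR_t .
\]
Let $\W$ be the Euclidean ball of radius $B$ about the origin, $\Pi$ the projection onto it, and $w^\star$ a minimizer of $\bar R$ over $\W$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

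\begin{assumption}[\textbf{Convex, Lipschitz and smooth}]\label{as:main}
Each $f(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\R^d$, where $\beta\ge L/B$.
\end{assumption}

The last condition can always be met by increasing $\beta$.

\begin{definition}[\textbf{Learner with $M$ bits}]
After task $t$, the learner keeps only a state in $\{0,1\}^M$. This state is any function of $t$, the previous state, $S_t$, and a random string $U$ that is independent of the tasks and is not charged to memory. The model $w_t\in\R^d$ is any function of the same inputs. The learner knows $f$ and the problem parameters.
\end{definition}

\begin{definition}[\textbf{Forgetting, intransigence, conflict and gap}]
Forgetting~\cite{zheng} and intransigence (adapted from~\cite{rwalk}) are
\[
F_T=\frac1{T-1}\sum_{t=1}^{T-1}\E[R_t(w_T)-R_t(w_t)],\qquad I_T=\frac1T\sum_{t=1}^T\E\big[R_t(w_t)-\min_\W R_t\big].
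\]
The task conflict and the gap to joint training are
\[
\Delta_T=\bar R(w^\star)-\frac1T\sum_{t=1}^T\min_\W R_t,\qquad \Ex=\E[\bar R(w_T)-\bar R(w^\star)].
\]
\end{definition}

\textbf{Discussion.}
A learner that never moves has $F_T=0$, so $F_T$ has to be read together with $I_T$. The conflict lies in $[0,2LB]$ and vanishes exactly when the risks share a minimizer in $\W$. This is weaker than interpolation, since the labels may still be noisy.

\subsection{Algorithmic Stability}

We use on-average replace-one stability~\cite{bousquet,ssss,hardt,leiying} in the following form.

\begin{definition}[\textbf{Total influence}]\label{def:inf}
Let $Y$ be a vector computed from $T$ independent tasks. Let $Y^{(s)}$ be its value when task $s$, including its distribution, is replaced by an independent copy and all other randomness is unchanged. For a pseudometric $\rho$, set
\[
\Inf(Y)=\sum_{s=1}^T\E\|Y-Y^{(s)}\|^2,\qquad \Inf_\rho(Y)=\sum_{s=1}^T\E\rho(Y,Y^{(s)})^2 .
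\]
\end{definition}

\section{Theoretical Analysis}

For every learner, the definitions give the decomposition
\begin{equation}\label{eq:decomp}
\frac{T-1}{T}F_T+I_T=\E\Delta_T+\Ex .
\end{equation}
The intermediate models only move error between $F_T$ and $I_T$, and $\Delta_T$ does not depend on the learner. Minimizing the total cost of the stability--plasticity dilemma therefore means minimizing $\Ex$. We do so for arbitrary task sequences in Section~\ref{sec:arb} and for i.i.d.\ tasks in Section~\ref{sec:iid}.

\subsection{Arbitrary Task Sequences}\label{sec:arb}

Define
\[
\Psi=\frac{LB}{\sqrt{nT}}+\min\left\{\frac{LB}{\sqrt m},\ \frac{\beta B^2}{m}+B\sqrt{\frac{\beta\Delta}{m}}\right\}.
\]

\textbf{Anchored replay.}
Pair the examples within each task. This gives $K=T\lfloor n/2\rfloor$ pairs $(z_k,z_k')$ in order of arrival. Replace $m$ by $\min\{m,K\}$. Split $[K]$ into $m$ intervals of lengths $\omega_aK\le2K/m$, and draw an index $k_a$ uniformly from interval $a$. Run projected SGD on the first members of the pairs:
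\begin{equation}\label{eq:anchors}
u_1=0,\qquad u_{k+1}=\Pi\Big(u_k-\frac{B}{L\sqrt K}\nabla f(u_k;z_k)\Big).
\end{equation}
We call the $u_k$ anchors. Store the $m$ examples $z'_{k_a}$, and accumulate the single vector
\[
\zeta=\frac1K\sum_{k=1}^K\nabla f(u_k;z_k)-\sum_{a=1}^m\omega_a\nabla f(u_{k_a};z'_{k_a}).
\]
After the last task, output
\begin{equation}\label{eq:output}
w_T=\operatorname*{argmin}_{w\in\W}\ \sum_{a=1}^m\omega_af(w;z'_{k_a})+\ip{\zeta}{w}+\frac\lambda2\|w\|^2 .
\end{equation}

We first bound the gap of this learner. The proof is in Appendix~\ref{app:arb-up}.

\begin{theorem}\label{thm:arb-up}
Under Assumption~\ref{as:main}, let $m\ge1$ and $\Delta\ge0$. With a suitable $\lambda$ depending only on the problem parameters, anchored replay uses $mb+O(d\log(nT))$ bits and satisfies $\Ex\le C\Psi$ on every task sequence with $\Delta_T\le\Delta$.
\end{theorem}

We then show that no other use of the memory does better. The proof is in Appendix~\ref{app:arb-low}.

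\begin{theorem}\label{thm:arb-low}
Let $m\ge1$, $b\ge C\log(2m)$, $\Delta\ge0$ and $\beta\ge L/B$. There is a loss satisfying Assumption~\ref{as:main}, in dimension $O(\log(mb)+\min\{m,\beta B^2/\Delta\})$, such that every learner with $mb$ bits has $\Ex\ge c\Psi$ on some task sequence with $\Delta_T\le\Delta$.
\end{theorem}

\begin{remark}
Take $L=\beta=B=1$ and a small target gap $\epsilon\ge C/\sqrt{nT}$. A memory of $\Theta(1/\epsilon+\Delta/\epsilon^2)$ examples is then necessary and sufficient, for two tasks as for any larger number. Refitting on a uniformly sampled buffer alone needs $\Omega(1/\epsilon^2)$ examples even when all tasks coincide, since it is a statistical procedure with $m$ samples. For compatible tasks, one extra vector thus reduces the buffer quadratically.
\end{remark}

\begin{remark}
For a linear model with squared or cross-entropy loss, $f(w;z)-\ip{\nabla f(u;z)}{w}$ is, up to a constant, the same loss with the label replaced by the prediction of $u$. Equation~\eqref{eq:output} therefore replays predictions recorded along the SGD trajectory, much as dark experience replay~\cite{der} does.
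\end{remark}

The loss in Theorem~\ref{thm:arb-low} is built for the purpose. The next result, proved in Appendix~\ref{app:scope}, shows that the term $1/m$ already arises in linear regression and that convexity cannot be dropped.

\begin{proposition}\label{prop:scope}
(a) Let $1\le k\le d/10$ and $B=2$. Consider least squares in $\R^{k+d}$ with bounded features and labels and $O(d)$-bit examples. Every learner with $kd/128$ bits and output in $\W$ has $\mathcal E_2\ge c/k$ on some two tasks with zero conflict.

(b) Let $b\ge C\log(2m)$ and $B=1$. There is a non-convex, $1$-Lipschitz, $1$-smooth loss in dimension $O(m+\log b)$ for which every learner with $mb$ bits has $\Ex\ge c$ on some task sequence with zero conflict.
\end{proposition}

\subsection{Independent and Identically Distributed Tasks}\label{sec:iid}

We now let $\mathcal D_1,\dots,\mathcal D_T$ be drawn independently from an unknown distribution over tasks, and we include this randomness in all expectations. The comparator $w^\star$ is still the joint optimum of the $T$ tasks that were drawn, and their conflict is unrestricted. We normalize $L=\beta=B=1$.

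The best model for a \emph{fresh} task can have a gap of order $T^{-1/2}$, as centered linear losses show. To do better, a learner must retain information about the particular tasks it saw. We first show that scheduling the learning rate is not enough. The proof is in Appendix~\ref{app:sgd}.

\begin{theorem}\label{thm:sgd}
Let $T\ge C$. Run unconstrained SGD from $0$, with any predetermined numbers of steps per task and any predetermined learning rates in $[0,2]$, and let $w_T$ be the last iterate. There is a one-dimensional i.i.d.\ instance satisfying Assumption~\ref{as:main} on which $\Ex\ge c/\sqrt T$, for every $n$.
\end{theorem}

This covers the constant, intra-task decaying and continuously decaying schedules of~\cite{zheng}. The following learner does better without storing any example.

\textbf{Gradient transport.}
Assume $T\ge C$; otherwise output $0$. Let $i_\star$ be the largest $i$ with $T/2^i\ge T^{3/4}\sqrt{\ln T}$. Let $1=t_1<\dots<t_J=T$ list the distinct numbers among
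\[
\lceil T/2^i\rceil\ \ (i\ge1),\qquad T-\lfloor T/2^i\rfloor\ \ (1\le i\le i_\star),\qquad T .
\]
With $t_0=0$, block $\mathcal B_j=\{t_{j-1}+1,\dots,t_j\}$ contains $r_j=t_j-t_{j-1}$ tasks. The blocks thus double in length during the first half of the stream and halve during the second.

Set $a_1=a_2=h=0$. At the start of block $j$, set $y=q=0$. For each task $t\in\mathcal B_j$, perform in this order
\begin{equation}\label{eq:gt}
\begin{aligned}
h&\leftarrow h+\nabla f_t(a_j),\\
q&\leftarrow q+\nabla f_t(a_{j+1})-\nabla f_t(a_j),\\
y&\leftarrow\Pi\big(y-\eta\,[\nabla f_t(y)-\nabla f_t(a_j)+h/t]\big).
\end{aligned}
\end{equation}
At the end of the block, set $h\leftarrow h+(t_j/r_j)q$. Let $a_{j+2}$ be one of the $r_j$ updated values of $y$, whose index is drawn uniformly in advance. The output is $w_T=a_{J+2}$.

The vector $h/t$ estimates the average gradient of \emph{all} tasks seen so far at the anchor $a_j$. The vector $q$ uses new tasks to transport this estimate to the next anchor. The next theorem is proved in Appendix~\ref{app:iid-up}.

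\begin{theorem}\label{thm:iid-up}
Let Assumption~\ref{as:main} hold and let the tasks be i.i.d.

(a) For a sufficiently small absolute constant $\eta>0$, gradient transport uses $O(d\log^2T)$ bits and satisfies
\[
\Ex\le C\,\frac{\sqrt{\log T}}{T^{3/4}}+\frac{2}{\sqrt{nT}} .
\]

(b) For $m\ge T$, anchored replay with one anchor per task uses $mb+O(d\log(nT))$ bits and satisfies
\[
\Ex\le\frac{C}{T^{1/4}\sqrt m}+\frac{C}{\sqrt{nT}} .
\]
\end{theorem}

\begin{remark}
The last term in (a) comes only from the difference between $f_t$ and $R_t$, and it is absent when they coincide. Hence one pass over $T$ i.i.d.\ smooth convex Lipschitz functions, with three gradients per function, minimizes their \emph{empirical average} to accuracy $\widetilde O(T^{-3/4})$.
\end{remark}

Finally, both parts are optimal up to logarithms. The proof is in Appendix~\ref{app:iid-low}.

\begin{theorem}\label{thm:iid-low}
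Let $m\ge0$ and $b\ge C\log^2(m+T)$. There is a loss satisfying Assumption~\ref{as:main}, in dimension $O(\sqrt T+\log^2((m+T)b))$, such that every learner with $(m+T)b$ bits has, for some distribution over tasks,
\[
\Ex\ge\frac{c}{T^{1/4}\sqrt{m+T}\,\log^3((m+T)b)}+\frac{c}{\sqrt{nT}} .
\]
\end{theorem}

\begin{remark}
Suppose that $b\ge C\log^3((m+T)n)$. In the dimensions of Theorems~\ref{thm:arb-low} and~\ref{thm:iid-low}, the vectors stored by our learners occupy $O(mb)$ and $O((m+T)b)$ bits, respectively. The bounds therefore match also when every stored bit is counted. By Equation~\eqref{eq:decomp}, they characterize the least achievable sum of forgetting and intransigence in excess of the conflict.
\end{remark}

\section{Conclusion}

We determined how the avoidable part of forgetting depends on memory for smooth convex losses. In arbitrary order, replay with one correction vector is optimal up to constants. For i.i.d.\ tasks, a replay-free learner improves polynomially on SGD with any predetermined schedule. Stored examples improve the worst-case exponent only once they outnumber the tasks.

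\textbf{Limitation.}
Our learners know $T$, and anchored replay uses an upper bound on the conflict to choose $\lambda$. The bounds for i.i.d.\ tasks differ by logarithmic factors, and we have not determined the rate for a fixed set of tasks in uniformly random order. The results are worst-case and in expectation, and we report no experiments.

\appendices

\section{Preliminaries on Stability and Memory}

Write $D_\phi(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$. For a convex $\beta$-smooth function $\phi$ on $\R^d$, we use the standard inequalities
\begin{equation}\label{eq:coco}
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\beta D_\phi(x,y),\qquad D_\phi(w,x)\le2D_\phi(w',x)+\beta\|w-w'\|^2 .
\end{equation}
The second follows from the first, the smoothness of $D_\phi(\cdot,x)$ and Young's inequality. If $x$ minimizes $\phi$ over $\W$, then $D_\phi(w,x)\le\phi(w)-\phi(x)$ for all $w\in\W$.

We also use the regret bound of online gradient descent~\cite{zinkevich}. If $\|g_k\|\le L$, $u_1=0$ and $u_{k+1}=\Pi(u_k-Bg_k/(L\sqrt K))$, then
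\begin{equation}\label{eq:regret}
\frac1K\sum_{k=1}^K\ip{g_k}{u_k-w}\le\frac{LB}{\sqrt K}\qquad\text{for all }w\in\W .
\end{equation}

\begin{lemma}\label{lem:swap}
In the setting of Definition~\ref{def:inf}, let $\xi_s$ be a centered function of task $s$ with $\E\|\xi_s\|^2\le1$, and let $\bar\xi_t=t^{-1}\sum_{s\le t}\xi_s$. If $\|Y\|\le1$, then
\[
-\sum_s\E\ip{\bar\xi_t-\bar\xi_t^{(s)}}{Y-Y^{(s)}}=-2\E\ip{\bar\xi_t}{Y}\le2/\sqrt t .
\]
\end{lemma}
\begin{proof}
The copy $\xi_s'$ is independent of $Y$, and $\xi_s$ is independent of $Y^{(s)}$. The pairs $(\xi_s,Y)$ and $(\xi_s',Y^{(s)})$ have the same law. Thus $\E\ip{\xi_s-\xi_s'}{Y-Y^{(s)}}=2\E\ip{\xi_s}{Y}$. Sum over $s\le t$ and use $\E\|\bar\xi_t\|\le1/\sqrt t$.
\end{proof}

\begin{lemma}\label{lem:memory}
Let $X$ be a vector of independent uniform signs, independent of $U'$. If $\Theta$ takes at most $2^M$ values, then $\mu=\E[X\mid\Theta,U']$ satisfies $\E\|\mu\|^2\le2M$.
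\end{lemma}
\begin{proof}
Pinsker's inequality gives $\E\mu_i^2/2\le I(X_i;\Theta,U')$. Since the $X_i$ are independent, these mutual informations sum to at most $I(X;\Theta,U')=I(X;\Theta\mid U')\le M\ln2$.
\end{proof}

\begin{lemma}\label{lem:env}
Let $g$ be a maximum of finitely many affine functions, and let $\tilde g(x)=\min_y\{g(y)+\frac12\|x-y\|^2\}$. Then $\tilde g\le g$, the function $\tilde g$ is convex and $1$-smooth, and its gradients lie in the convex hull of the gradients of the pieces. For each piece $\alpha$ with gradient $\gamma$, we have $\tilde g(x)\ge\alpha(x)-\|\gamma\|^2/2$, with equality if $\alpha$ attains the maximum at $x-\gamma$.
\end{lemma}
\begin{proof}
The first claims are standard properties of the Moreau envelope. For the last one, replace $g$ by $\alpha\le g$ in the minimum, which is then attained at $y=x-\gamma$.
\end{proof}

Let $H$ be the envelope of $\max\{x,0\}$. It equals $0$ for $x\le0$, equals $x^2/2$ on $[0,1]$, and equals $x-1/2$ for $x\ge1$. For $\tau>0$, the function $H(|s|-\tau)$ is convex, $1$-Lipschitz and $1$-smooth, and
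\begin{equation}\label{eq:wall}
\min_s\{H(|s|-\tau)-as\}=-\tau|a|-a^2/2\qquad(|a|\le1).
\end{equation}
The minimum is attained at any $s$ with $|s|=\tau+|a|$ and $as\ge0$. In all constructions below, unused strings of $\mathcal Z$ have zero loss.

\section{Arbitrary Task Sequences}

\subsection{Proof of Theorem~\ref{thm:arb-up}}\label{app:arb-up}

Let $R_{(k)}$ be the risk of the task containing pair $k$. We allow general anchors and random tasks, for later use.

\begin{lemma}\label{lem:replay}
Suppose that $m\le K$, that each $u_k\in\W$ is a function of $z_1,\dots,z_{k-1}$, and that $\E\frac1K\sum_kD_{R_{(k)}}(w^\star,u_k)\le V$. For a suitable $\lambda\ge L/(BK)$, the output~\eqref{eq:output} satisfies
\[
\Ex\le\frac{CLB}{\sqrt K}+C\min\left\{\frac{LB}{\sqrt m},\ \frac{\beta B^2}m+B\sqrt{\frac{\beta V}m}\right\}.
\]
\end{lemma}
\begin{proof}
Write $w=w_T$, and set
\[
\bar g=\frac1K\sum_k\nabla f(u_k;z_k),\qquad \bar\gamma=\frac1K\sum_k\nabla R_{(k)}(u_k),\qquad D_a=D_{f(\cdot;z'_{k_a})}(\cdot,u_{k_a}),\qquad \bar D=\frac1K\sum_kD_{R_{(k)}}(\cdot,u_k).
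\]
Up to additive constants, $\bar R=\ip{\bar\gamma}{\cdot}+\bar D$, and the objective in~\eqref{eq:output} is $\ip{\bar g}{\cdot}+\sum_a\omega_aD_a+\frac\lambda2\|\cdot\|^2$. Orthogonality of martingale differences gives $\E\|\bar g-\bar\gamma\|\le L/\sqrt K$. Given the distributions and all $z_k$, the functions $D_a$ are independent and $\sum_a\omega_aD_a$ has mean $\bar D$. Comparing the objective at $w$ and $w^\star$ therefore gives
\begin{equation}\label{eq:replay1}
\Ex\le\frac{2LB}{\sqrt K}+\frac{\lambda B^2}2+\sum_a\omega_a\E[D_a'(w)-D_a(w)],
\end{equation}
where $D_a'$ is a conditionally independent copy of $D_a$.

Let $w^a$ be the output with $D_a'$ in place of $D_a$. The variables $X_a=\|\nabla D_a(w^a)\|$ and $Y_a=\|\nabla D_a'(w)\|$ have the same law. Strong convexity of the two objectives, followed by convexity of $D_a$ and $D_a'$, gives
\[
\lambda\|w-w^a\|^2\le\omega_a[D_a(w^a)-D_a(w)+D_a'(w)-D_a'(w^a)]\le\omega_a(X_a+Y_a)\|w-w^a\| .
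\]
Since $\omega_a\le2/m$, it follows that
\[
\E[D_a'(w)-D_a(w)]=\E[D_a(w^a)-D_a(w)]\le\E[X_a\|w-w^a\|]\le\frac{4}{\lambda m}\E Y_a^2 .
\]
Now $\sum_a\omega_a\E Y_a^2=\frac1K\sum_k\E\|\nabla f(w;z)-\nabla f(u_k;z)\|^2$, where $z$ is a fresh example from the task of pair $k$. This is at most $4L^2$. Inserting $\nabla f(w^\star;z)$ and using~\eqref{eq:coco}, it is also at most $4\beta(\E D_{\bar R}(w,w^\star)+V)\le4\beta(\Ex+V)$. Hence
\[
\Ex\le\frac{2LB}{\sqrt K}+\frac{\lambda B^2}2+\frac{16}{\lambda m}\min\{L^2,\beta(\Ex+V)\}.
\]
The choices $\lambda=L/(B\sqrt m)$ and $\lambda=32\beta/m+\sqrt{\beta V/m}/B$ give the two bounds. We use whichever gives the smaller one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb-up}]
For the anchors~\eqref{eq:anchors}, the definition of conflict and~\eqref{eq:regret} give
\begin{equation}\label{eq:V}
\E\frac1K\sum_kD_{R_{(k)}}(w^\star,u_k)=\E\frac1K\sum_k\big[R_{(k)}(w^\star)-R_{(k)}(u_k)\big]+\E\frac1K\sum_k\ip{\nabla f(u_k;z_k)}{u_k-w^\star}\le\Delta+\frac{LB}{\sqrt K}.
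\end{equation}
Apply Lemma~\ref{lem:replay}, and use $K\ge nT/3$ and $B\sqrt{\beta LB/(m\sqrt K)}\le\beta B^2/m+LB/\sqrt K$. If $m$ was reduced to $K$, the lemma gives $CLB/\sqrt K$ directly.

Besides the examples, the learner stores only the current anchor and $\zeta$. Round each anchor to a $B/K^2$-net of $\W$. This adds at most $4B^2/K^2$ to each squared distance in the proof of~\eqref{eq:regret}, and hence $O(LBK^{-3/2})$ to that bound. Round $\zeta$ to precision $L/K^3$ after each update. By strong convexity, this moves the output by $O(L/(\lambda K^2))=O(B/K)$. Each rounded vector takes $O(d\log K)$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arb-low}}\label{app:arb-low}

\begin{proof}
It suffices to prove each of the two summands of $\Psi$ separately and to use the loss for the larger one.

\emph{The statistical term.}
Let $d=1$, $s=2w/B$ and $f(w;z)=\frac{LB}4[H(|s|-1)-zs]$ for $z\in\{\pm1\}$. Let all tasks have the same mean $\E z=\pm\gamma$, where $\gamma=1/(10\sqrt{nT})$. Then $\Delta_T=0$. By~\eqref{eq:wall}, the global minimum is attained in $\W$ and is at most $-LB\gamma/4$, whereas an output with $w\,\E z\le0$ has nonnegative risk. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. For one of them such an output has probability at least $1/4$, so $\Ex\ge LB\gamma/16$.

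\emph{The construction for the memory term.}
Let $N$ be a power of two with $2400m\le N<4800m$. Write $N=kq$, where the powers of two $k,q$ are chosen at the end, and put $b'=\lfloor b/2\rfloor$. A \emph{query} is a pair $\kappa=(j,r)\in[b']\times\{0,1\}^{\log_2q}$. Choose unit vectors $u_\kappa\in\R^p$, with $p=O(\log(mb))$, whose pairwise inner products are at most $1/2$.

An \emph{early example} is a triple $z=(\ell,i,\sigma)\in[k]\times\{0,1\}^{\log_2q}\times\{\pm1\}^{b'}$. Put
\[
\chi_z(\kappa)=\sigma_j(-1)^{i\cdot r},\qquad g_z(v,x)=\max\Big\{0,\ \max_\kappa\big[\ip{u_\kappa}{v}-12-\chi_z(\kappa)x\big]\Big\}\quad(v\in\R^p,\ x\in\R).
\]
A \emph{late example} is a query. Both kinds fit in $b$ bits. On $(v,s)\in\R^p\times\R^k$, define the nonnegative functions
\[
\psi(v,s;z)=\tilde g_z(v,s_\ell)+H(|s_\ell|-4),\qquad\psi(v,s;\kappa)=H(16-\ip{u_\kappa}{v}).
\]
For $w=(w',w'')$, let $f=\theta\psi$ with $v=32w'/B$ and $s=8\sqrt k\,w''/B$. Assumption~\ref{as:main} holds whenever
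\begin{equation}\label{eq:theta}
\theta\le c\min\{LB/\sqrt k,\ \beta B^2/k\}.
\end{equation}
All points with $\|v\|\le16$ and $\|s\|_\infty\le4$ lie in $\W$.

Draw independent uniform vectors $\sigma^{\ell,i}$ and an independent uniform query $\kappa=(j,r)$. The first $\lfloor T/2\rfloor$ tasks are uniform on the $N$ examples $(\ell,i,\sigma^{\ell,i})$. The next $\lfloor T/2\rfloor$ tasks are the point mass at $\kappa$. A remaining task, if any, has zero loss. Thus $\bar R=\theta\frac{\lfloor T/2\rfloor}{T}G$, where $G$ is the early average of $\psi$ plus $\psi(\cdot;\kappa)$, and $\frac13\le\lfloor T/2\rfloor/T\le\frac12$.

\emph{Joint training.}
Let $A_\ell=q^{-1}\sum_i\sigma^{\ell,i}_j(-1)^{i\cdot r}$. Lemma~\ref{lem:env} for the piece $\kappa$, together with $H(x)\ge x-1/2$, gives
\begin{equation}\label{eq:Glow}
G(v,s)\ge\frac52+\frac1k\sum_\ell\big[H(|s_\ell|-4)-A_\ell s_\ell\big]\qquad\text{for all }(v,s).
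\end{equation}
Equality holds at $v=15u_\kappa$, $s_\ell=\sign A_\ell$. Indeed, at the shifted point $(14u_\kappa,s_\ell+\chi_z(\kappa))$, the piece $\kappa$ is nonnegative and every other query gives at most $7-12+2<0$. Therefore
\[
\min_\W G\le\frac52-\frac1k\sum_\ell|A_\ell|,\qquad\text{and in particular }\Delta_T\le2\theta .
\]
If $q=1$, every piece is nonpositive at $v=16u_\kappa$, $s_\ell=4A_\ell$. All task risks vanish there, so $\Delta_T=0$.

\emph{The learner.}
Let $\Theta$ be the state after the early tasks, and let $\mu=\E[\sigma\mid\Theta,U]$. The output is a function of $(\Theta,U,\kappa)$. Given these variables, $A_\ell$ has mean $\hat A_\ell=q^{-1}\sum_i\mu^{\ell,i}_j(-1)^{i\cdot r}$. By~\eqref{eq:wall} and~\eqref{eq:Glow}, the expected value of $G$ at the output is at least $\frac52-\frac5k\sum_\ell\E|\hat A_\ell|$. Orthogonality of the characters and Lemma~\ref{lem:memory} give
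\begin{equation}\label{eq:Ahat}
\frac1k\sum_\ell\E\hat A_\ell^2=\frac{\E\|\mu\|^2}{kq^2b'}\le\frac{6m}{Nq}\le\frac1{400q}.
\end{equation}
On the other hand, $\E A_\ell^2=1/q$ and $\E A_\ell^4\le3/q^2$, so H\"older's inequality gives $\E|A_\ell|\ge1/\sqrt{3q}$. On average over the instance, and hence for some fixed instance,
\[
\Ex\ge\frac\theta{3\sqrt q}\Big(\frac1{\sqrt3}-\frac14\Big)\ge c\,\theta\sqrt{k/m}.
\]

\emph{The parameters.}
If $\Delta<\beta B^2/N$, take $k=N$, $q=1$ and equality in~\eqref{eq:theta}. Then $\Delta_T=0$ and $\Ex\ge c\min\{LB/\sqrt m,\beta B^2/m\}$.

Otherwise, let $k\le N$ be the largest power of two not exceeding $\max\{1,\beta B^2/\Delta\}$, and take $\theta=c\min\{LB/\sqrt k,\beta B^2/k,\Delta\}$. Then $\Delta_T\le\Delta$ and $\Ex\ge c\min\{LB,B\sqrt{\beta\Delta}\}/\sqrt m$, where we use $\beta B\ge L$ if $\Delta>\beta B^2$. In each case the bound is at least a constant times the second summand of $\Psi$.
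\end{proof}

\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

\begin{proof}
(a) Draw $y_1,\dots,y_k$ uniformly from $\{\pm1/\sqrt d\}^d$ and $I$ uniformly from $[k]$, independently. For $w=(v,s)$, the first task is uniform on the equations $v_i+\ip{y_i}{s}=0$, and the second is the equation $v_I=-1$. They are all solved by $s=y_I$, $v_i=-\ip{y_i}{y_I}$. This solution has squared norm $2+\sum_{i\ne I}\ip{y_i}{y_I}^2$, so by Markov's inequality it lies in $\W$ with probability at least $0.95$.

For the learner's output, Lemma~\ref{lem:memory} gives $\E\ip{y_I}{s}\le2\sqrt{2M/(kd)}\le1/4$. Since $\ip{y_I}{s}\ge-2$, we have $\ip{y_I}{s}<1/2$ with probability at least $0.1$. In that case, one of the two equations involving $v_I$ has residual at least $1/4$. So with probability at least $0.05$, the tasks have a common exact solution in $\W$ and the output has risk at least $c/k$. Averaging over the solvable instances proves the claim.

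(b) Use the early and late tasks of Appendix~\ref{app:arb-low} with $q=1$ and $k=N$, so that a query is an index $j$. In dimension $O(k+\log b)$, choose $1/4$-separated points of $\W$ indexed by $(j,s)\in[b']\times\{\pm1\}^k$. Let $\varphi_{j,s}$ be translates of a fixed smooth radial bump, with values in $[0,1]$, disjoint supports, and value $1$ at these points. Give the early example $(\ell,\sigma)$ the loss $-\theta\sum_{j',s}\sigma_{j'}s_\ell\varphi_{j',s}$, and the query $j$ the loss $-3\theta\sum_s\varphi_{j,s}$. For a small absolute constant $\theta$, these losses are $1$-Lipschitz and $1$-smooth.

The point indexed by $(j,(A_\ell)_\ell)$ minimizes both risks, and their sum there is $-4\theta$. If the output lies in the support of some $\varphi_{j,s}$, use that $s$, and otherwise put $s=0$. In both cases the sum of the two risks at the output is at least $-\theta(3+k^{-1}\sum_\ell A_\ell s_\ell)$. Equation~\eqref{eq:Ahat} then gives $\Ex\ge\frac\theta3(1-\frac1{20})$.
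\end{proof}

\section{Independent and Identically Distributed Tasks}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\begin{proof}
Let $\mu\in\{\mu_0,2\mu_0\}$, where $\mu_0=C_0/\sqrt T\le1/4$. Let $\phi(w)=\mu w^2/2$ for $|w|\le1/(2\mu)$, continued linearly outside this interval, and let $f(w;z)=\phi(w)-zw$. Task $t$ is the point mass at an independent uniform $z_t\in\{\pm1/2\}$.

A step $w\leftarrow(1-\eta\mu)w+\eta z_t$ is a convex combination of $w$ and $z_t/\mu$, so the iterates stay in the quadratic region. Thus $\mu w_T=\sum_tp_tz_t$ with deterministic weights $p_t$. The weights of the last $T'=\lfloor T/2\rfloor$ tasks sum to $1-P(\mu)$, where $P(\mu)=\prod(1-\eta\mu)$ over the steps of these tasks. Writing $\bar z=T^{-1}\sum_tz_t$, the Cauchy--Schwarz inequality gives
\[
\E\big[\bar R(w_T)-\min_\R\bar R\big]=\frac{\E(\mu w_T-\bar z)^2}{2\mu}=\frac1{8\mu}\sum_t\Big(p_t-\frac1T\Big)^2\ge\frac{(1-T'/T-P(\mu))^2}{8\mu T}.
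\]
For large $T$, we have $1-T'/T\in[0.5,0.51]$. Since $P(2\mu_0)\le P(\mu_0)^2$, either $P(\mu_0)\ge0.6$ or $P(2\mu_0)\le0.36$. For one of the two values of $\mu$, the right-hand side is therefore at least $10^{-3}/(\mu T)$. Finally,
\[
\E\big[\min_\W\bar R-\min_\R\bar R\big]=\frac{\E(|\bar z|-\mu)_+^2}{2\mu}\le\frac{\E\bar z^4}{2\mu^3}\le\frac1{C_0^2\mu T}.
\]
Taking $C_0=100$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid-up}}\label{app:iid-up}

For part (a), we show that the algorithm nearly minimizes a surrogate objective (Lemma~\ref{lem:acc}) and is stable (Lemma~\ref{lem:stab}). Stability then transfers the guarantee from the surrogate to $\bar R$.

\textbf{The blocks.}
Put $\delta_j=r_jt_j^{-3/2}$. In the first half of the stream, $r_j\asymp t_j$ and $t_j$ grows geometrically. In the second half, $t_j\asymp T$ and $r_j$ decreases geometrically, up to constants, to $r_J\asymp T^{3/4}\sqrt{\ln T}$. Also $J=O(\log T)$. Consecutive values of each of $t_j$, $r_j$ and $\delta_j$ are therefore comparable, and
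\begin{equation}\label{eq:blocks}
\sqrt j\,t_j^{-3/4}\le C\delta_j,\qquad\frac1{r_j}\le C\delta_j,\qquad\delta_j\le\frac1{\sqrt{t_j}},\qquad\sum_{i\le j}\frac1{\delta_i}\le\frac C{\delta_j},\qquad\delta_J\asymp\frac{\sqrt{\ln T}}{T^{3/4}} .
\end{equation}

\textbf{The surrogate.}
Let $\Phi=\E f_1=\E R_1$, and let $x_0$ minimize $\Phi$ over $\W$. Define
\[
N_t=\nabla f_t-\nabla\Phi,\qquad\xi_t=N_t(x_0),\qquad\Phi_t=\Phi+\ip{\bar\xi_t}{\cdot},\qquad\rho(x,y)^2=\E\|\nabla f_1(x)-\nabla f_1(y)\|^2 .
\]
The function $\rho$ is a deterministic pseudometric. For fixed $x,y$, the number $\rho(x,y)^2$ bounds both $\E\|N_t(x)-N_t(y)\|^2$ and $\|\nabla\Phi(x)-\nabla\Phi(y)\|^2$. By~\eqref{eq:coco} and smoothness,
\begin{equation}\label{eq:rho}
\rho(x,y)^2\le\min\big\{2D_\Phi(x,y),\ \ip{\nabla\Phi(x)-\nabla\Phi(y)}{x-y},\ \|x-y\|^2\big\}.
\end{equation}
Let $x_t$ be the minimizer of $\Phi_t$ over $\W$ of least norm. For a random point $Y\in\W$, put $\gap_t(Y)=\E[\Phi_t(Y)-\Phi_t(x_t)]$. Then $\E D_\Phi(Y,x_t)\le\gap_t(Y)$, and
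\begin{equation}\label{eq:close}
\E\rho(Y,Y')^2\le4\gap_t(Y)+4\gap_t(Y'),\qquad\gap_t(x_0)\le2\E\|\bar\xi_t\|\le2/\sqrt t .
\end{equation}

Let $\mathcal F_s$ be generated by $U$ and the first $s$ tasks. If $Y$ is $\mathcal F_s$-measurable and $1\le s\le t$, we claim that
\begin{equation}\label{eq:drift}
\gap_t(Y)\le\gap_s(Y)+\frac{t-s}{t\sqrt s}.
\end{equation}
First, $\E[\Phi_t(Y)-\Phi_s(Y)]=-(1-s/t)\E\ip{\bar\xi_s}{Y}\le(t-s)/(t\sqrt s)$. Second, $\xi\mapsto\min_\W(\Phi+\ip\xi\cdot)$ is concave and $\E[\bar\xi_s\mid\bar\xi_t]=\bar\xi_t$. Jensen's inequality thus gives $\E\Phi_s(x_s)\le\E\Phi_t(x_t)$, which proves~\eqref{eq:drift}.

\textbf{The update.}
For $t\in\mathcal B_j$, let $y_t^-$ and $y_t$ be the values of $y$ before and after its update. The anchors $a_j,a_{j+1}$ are $\mathcal F_{t_{j-1}}$-measurable. By induction over the updates of $h$, its value when used at time $t$ satisfies $h/t=\nabla\Phi(a_j)+\bar\xi_t+e_t$, where
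\begin{equation}\label{eq:Z}
te_t=\sum_{u\le t}Z_u,\qquad Z_u=N_u(a_i)-N_u(x_0)+\mathbf 1\{i<j\}\frac{t_i}{r_i}\big[N_u(a_{i+1})-N_u(a_i)\big]\quad(u\in\mathcal B_i).
\end{equation}
For fixed $j$, the $Z_u$ are martingale differences. The last line of~\eqref{eq:gt} becomes
\begin{equation}\label{eq:step}
y_t=\Pi(y_t^--\eta g_t),\qquad g_t=\nabla\Phi(y_t^-)+\bar\xi_t+e_t+\nu_t,\qquad\nu_t=N_t(y_t^-)-N_t(a_j),
\end{equation}
with $\E[\nu_t\mid\mathcal F_{t-1}]=0$. In the next two lemmas, $C$ does not depend on $\eta$, $K_1$ or $K_2$.

\begin{lemma}\label{lem:acc}
For every sufficiently small $\eta$, there is $K_1=K_1(\eta)\ge1$ such that, for all $j$ and all $t\in\mathcal B_j$,
\[
\gap_{t_j}(a_{j+2})\le K_1\delta_j,\qquad t^2\E\|e_t\|^2\le CK_1\sum_{i\le j}\sqrt{t_i},\qquad V_j:=\frac1{r_j}\sum_{u\in\mathcal B_j}\E\rho(y_u^-,a_j)^2\le CK_1\delta_j .
\]
\end{lemma}
\begin{proof}
For $j\le2$, all three quantities are bounded by absolute constants and $\delta_j\asymp1$. Let $j\ge3$, and assume the first bound for all earlier blocks. By~\eqref{eq:drift},
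\begin{equation}\label{eq:anchorgap}
\gap_t(a_i)+\gap_t(a_{i+1})\le CK_1\delta_i\qquad(3\le i\le j,\ t_{i-1}\le t\le t_i).
\end{equation}
Equation~\eqref{eq:close} now gives $\E\rho(a_i,a_{i+1})^2\le CK_1\delta_i$ and $\E\rho(a_i,x_0)^2\le CK_1/\sqrt{t_i}$. These two bounds are trivial for $i\le2$. Thus, for $t\in\mathcal B_j$,
\[
t^2\E\|e_t\|^2=\sum_{u\le t}\E\|Z_u\|^2\le CK_1\sum_{i\le j}\Big(\frac{r_i}{\sqrt{t_i}}+\frac{t_i^2\delta_i}{r_i}\Big)\le CK_1\sum_{i\le j}\sqrt{t_i}.
\]
This is the second claim. With~\eqref{eq:blocks}, it implies $\E\|e_t\|\le C\sqrt{K_1j}\,t_j^{-3/4}\le C\sqrt{K_1}\,\delta_j$.

Let $x=x_{t_{j-1}}$. Smoothness and convexity, and the optimality condition of the projection, give
\begin{align*}
\Phi_t(y_t)-\Phi_t(x)&\le\ip{g_t-e_t-\nu_t}{y_t-x}+\tfrac12\|y_t-y_t^-\|^2,\\
2\eta\ip{g_t}{y_t-x}&\le\|y_t^--x\|^2-\|y_t-x\|^2-\|y_t-y_t^-\|^2 .
\end{align*}
Also $-\ip{\nu_t}{y_t-y_t^-}\le\eta\|\nu_t\|^2+\|y_t-y_t^-\|^2/(4\eta)$. For $\eta\le1/2$ we obtain
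\[
\Phi_t(y_t)-\Phi_t(x)\le\frac{\|y_t^--x\|^2-\|y_t-x\|^2}{2\eta}+2\|e_t\|+\eta\|\nu_t\|^2-\ip{\nu_t}{y_t^--x}.
\]
The last term has mean zero, and $\gap_t(x)\le C\delta_j$ by~\eqref{eq:drift}. Put $\Gamma=r_j^{-1}\sum_{t\in\mathcal B_j}\gap_t(y_t)$. Averaging over the block yields
\[
\Gamma\le C\delta_j+\frac1{2\eta r_j}+C\sqrt{K_1}\,\delta_j+\eta V_j .
\]
Except at the first step of the block, $y_t^-=y_{t-1}$. Applying~\eqref{eq:close} at time $t-1$ and then~\eqref{eq:anchorgap} gives
\[
V_j\le4/r_j+4\Gamma+CK_1\delta_j .
\]
The index that selects $a_{j+2}$ is uniform and independent of the tasks and of the iterates in the block. For $\eta\le1/8$, the last two displays and~\eqref{eq:drift} therefore give
\[
\gap_{t_j}(a_{j+2})\le\Gamma+C\delta_j\le C\big(1/\eta+\sqrt{K_1}+\eta K_1\big)\delta_j .
\]
If $C\eta\le1/2$ and $K_1$ is large enough, the right-hand side is at most $K_1\delta_j$. Then also $\Gamma\le K_1\delta_j$, which gives the bound on $V_j$.
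\end{proof}

\begin{lemma}\label{lem:stab}
For every sufficiently small $\eta$, there is $K_2=K_2(\eta)\ge K_1$ such that, for all $j$,
\[
\Inf_\rho(a_{j+2})\le K_2/\sqrt{t_j},\qquad\Inf(a_{j+2})\le K_2r_j/\sqrt{t_j}.
\]
\end{lemma}
\begin{proof}
Assume the claim for all earlier blocks. Since $a_1=a_2=0$, we have $\Inf_\rho(a_i)+\Inf_\rho(a_{i+1})\le CK_2/\sqrt{t_i}$ for all $i\le j$. Fix $t\in\mathcal B_j$.

We first bound $\Inf(e_t)$. For fixed $s$, the vectors $Z_u-Z_u^{(s)}$ are martingale differences for the filtration that reveals both copies of task $s$ at time $s$. They vanish for $u<s$, and their second moment for $u=s$ is $2\E\|Z_s\|^2$. For $u>s$ in block $i$, their second moment is at most
\[
C(t_i/r_i)^2\,\E\big[\rho(a_i,a_i^{(s)})^2+\rho(a_{i+1},a_{i+1}^{(s)})^2\big].
\]
Sum over $u$ and $s$, and use Lemma~\ref{lem:acc} and~\eqref{eq:blocks}:
\begin{equation}\label{eq:infe}
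\Inf(e_t)\le2\E\|e_t\|^2+\frac{CK_2}{t^2}\sum_{i\le j}\frac{t_i^{3/2}}{r_i}\le\frac{CK_2}{t_j^2\delta_j}=\frac{CK_2}{r_j\sqrt{t_j}} .
\end{equation}
Separating the cases $s<t$ and $s=t$ in the same way gives
\[
\Inf(\nu_t)\le2\Inf_\rho(y_t^-)+2\Inf_\rho(a_j)+2\E\rho(y_t^-,a_j)^2 .
\]
Since $\Inf(\bar\xi_t)\le2/t$ and $\Inf(\nabla\Phi(y_t^-))\le\Inf_\rho(y_t^-)$, it follows that
\begin{equation}\label{eq:infg}
\Inf(g_t)\le12\Inf_\rho(y_t^-)+CK_2/\sqrt{t_j}+8\E\rho(y_t^-,a_j)^2 .
\end{equation}

Write $\partial_sY=Y-Y^{(s)}$. As $\Pi$ is nonexpansive,
\[
\Inf(y_t)\le\Inf(y_t^-)-2\eta\sum_s\E\ip{\partial_sg_t}{\partial_sy_t^-}+\eta^2\Inf(g_t).
\]
The four parts of $g_t$ in~\eqref{eq:step} contribute to the middle term as follows.
\begin{itemize}
\item The part $\nabla\Phi(y_t^-)$ contributes at most $-2\eta\Inf_\rho(y_t^-)$, by~\eqref{eq:rho}.
\item The part $\bar\xi_t$ contributes at most $4\eta/\sqrt t$, by Lemma~\ref{lem:swap}.
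\item The part $e_t$ contributes at most $\Inf(y_t^-)/r_j+\eta^2r_j\Inf(e_t)$, by Young's inequality.
\item The part $\nu_t$ contributes zero, because $\partial_s\nu_t$ is centered given the past of both runs.
\end{itemize}
For $\eta\le1/12$, Equations~\eqref{eq:infe} and~\eqref{eq:infg} therefore give
\[
\Inf(y_t)+\eta\Inf_\rho(y_t^-)\le\Big(1+\frac1{r_j}\Big)\Inf(y_t^-)+\frac{C\eta(1+\eta K_2)}{\sqrt{t_j}}+8\eta^2\E\rho(y_t^-,a_j)^2 .
\]
The block starts at $y=0$, which has no influence. Unroll the recursion, using $(1+1/r_j)^{r_j}\le3$ and $V_j\le CK_2/\sqrt{t_j}$. For every $t\in\mathcal B_j$, this gives
\[
\Inf(y_t)+\eta\sum_{u\in\mathcal B_j,\,u\le t}\Inf_\rho(y_u^-)\le C\eta(1+\eta K_2)\frac{r_j}{\sqrt{t_j}} .
\]
At $t=t_j$, the left-hand side is at least $\eta\sum_{u\in\mathcal B_j}\Inf_\rho(y_u)$, because $\Inf_\rho\le\Inf$. Each influence of $a_{j+2}$ is the average over the block of the corresponding influence of $y_u$. Both claims thus hold once $C(1+\eta K_2)\le K_2$, which is true if $C\eta\le1/2$ and $K_2\ge2C$.
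\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid-up}(a)]
Fix $\eta$ so that both lemmas hold. Write $w=a_{J+2}$ and $x=x_T$. Adding the optimality conditions of $x$ and $x^{(s)}$ and using~\eqref{eq:rho} gives $\rho(x,x^{(s)})^2\le-\ip{\partial_s\bar\xi_T}{\partial_sx}$. Since $x$ is a symmetric function of the tasks, Lemma~\ref{lem:swap} yields
\begin{equation}\label{eq:xinf}
\E\rho(x,x^{(s)})^2\le2T^{-3/2}\qquad\text{for every }s .
\end{equation}
By convexity of $R_s$ and~\eqref{eq:coco},
\[
R_s(w)-R_s(w^\star)\le\ip{\nabla R_s(x^{(s)})}{w-w^\star}+2D_{R_s}(w^{(s)},x^{(s)})+\|w-w^{(s)}\|^2 .
\]
The pair $(w^{(s)},x^{(s)})$ is independent of task $s$ and has the law of $(w,x)$. Hence $\E D_{R_s}(w^{(s)},x^{(s)})=\E D_\Phi(w,x)\le\gap_T(w)$. Moreover, optimality of $x$ and convexity give $\ip{\nabla\Phi_T(x)}{w-w^\star}\le\Phi_T(w)-\Phi_T(x)$. Averaging over $s$, we obtain
\begin{equation}\label{eq:transfer}
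\Ex\le3\gap_T(w)+\frac{\Inf(w)}T+2\E\|\Xi\|,\qquad\Xi=\frac1T\sum_s\nabla R_s(x^{(s)})-\nabla\Phi_T(x).
\end{equation}
The first two terms are at most $C\delta_J$ by the two lemmas.

To bound $\Xi$, put $\tilde N_s=\nabla R_s-\nabla\Phi$ and $X_s=\tilde N_s(x^{(s)})-\tilde N_s(x_0)$. Then
\[
\Xi=\frac1T\sum_s\big[\nabla\Phi(x^{(s)})-\nabla\Phi(x)\big]+\frac1T\sum_s\big[\nabla R_s(x_0)-\nabla f_s(x_0)\big]+\frac1T\sum_sX_s .
\]
The first average has expected norm at most $\sqrt2\,T^{-3/4}$ by~\eqref{eq:xinf}. The second averages $nT$ conditionally independent centered vectors, so its expected norm is at most $1/\sqrt{nT}$.

For the third, we use a double replacement, as in~\cite{bousquet,fv}. By Jensen's inequality, $\E\|\tilde N_s(y)-\tilde N_s(y')\|^2\le\rho(y,y')^2$ for fixed $y,y'$. Thus $\E\|X_s\|^2\le\E\rho(x,x_0)^2\le8/\sqrt T$ by~\eqref{eq:close}. For $u\ne s$, let $X_s^u=\tilde N_s(x^{(s,u)})-\tilde N_s(x_0)$, where both tasks are replaced in $x^{(s,u)}$. The vector $X_s^u$ does not depend on the original task $u$, whereas $X_u$ and $X_u^s$ are centered given everything except that task. The same holds with $s$ and $u$ exchanged. Therefore
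\[
\E\ip{X_s}{X_u}=\E\ip{X_s-X_s^u}{X_u-X_u^s}\le\E\rho(x^{(s)},x^{(s,u)})^2\le2T^{-3/2}.
\]
It follows that $\E\|T^{-1}\sum_sX_s\|^2\le10\,T^{-3/2}$. Substituting into~\eqref{eq:transfer} proves the bound on $\Ex$.

It remains to count bits. The learner stores $a_j,a_{j+1},a_{j+2},h,q,y$, all of norm at most $CT^2$. Round each to precision $\vartheta$ whenever it changes, keeping points of $\W$ inside $\W$. The map $y\mapsto\Pi(y-\eta\nabla f_t(y)+v)$ is nonexpansive in $y$ and in $v$. So one block turns a discrepancy $\epsilon$ from the exact run into at most $CT^2(\epsilon+\vartheta)$. As $J=O(\log T)$, the choice $\vartheta=\exp(-C\log^2T)$ changes the output by at most $1/T$. Each vector then takes $O(d\log^2T)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid-up}(b)]
Use the same anchor $u_t$ for all pairs of task $t$, starting from $u_1=0$. After the task, take one projected step of size $1/\sqrt T$ along the mean of the gradients $\nabla f(u_t;z_k)$ of that task. The second term in the identity~\eqref{eq:V} is then at most $1/\sqrt T$, by~\eqref{eq:regret} with $T$ steps. The first is nonpositive, because $u_t$ is independent of task $t$ and hence
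\[
\E R_t(u_t)=\E\Phi(u_t)\ge\min_\W\Phi\ge\E\bar R(w^\star).
\]
Apply Lemma~\ref{lem:replay} with $V=1/\sqrt T$, and note that $1/m\le T^{-1/4}m^{-1/2}$ for $m\ge T$. The case $m>K$ and the rounding are handled as in Theorem~\ref{thm:arb-up}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid-low}}\label{app:iid-low}

\begin{proof}
The statistical instance of Appendix~\ref{app:arb-low} is i.i.d., so it suffices to prove the first term. The query will now be produced by the random fluctuations of the tasks.

\emph{The construction.}
Put $m'=m+T$, $\delta=10^{-4}$ and $k=\lceil\sqrt T\rceil$. Let $C_0,C_1$ be large absolute integer constants. Let $N$ be a multiple of $T$ in $[C_0m',2C_0m']$, and let $b'$ be a power of two in $(b/4,b/2]$. Set
\[
p_0=\lceil4\log_2N\rceil,\quad p_1=p_0+\log_2b',\quad p_2=\lceil2\log_2(p_1/\delta)\rceil,\quad p=p_1p_2,\quad Q=C_1p,\quad\Lambda=Q\sqrt T .
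\]
Split a sign vector $\varepsilon\in\{\pm1\}^p$ into $p_1$ groups of size $p_2$. The parities of the groups encode a query $\kappa(\varepsilon)=(j,r)\in[b']\times\{0,1\}^{p_0}$.

An example is $z=(\xi,\ell,i,\sigma)$, where $Q\xi\in\{-Q,\dots,Q\}^p$, $\ell\in[k]$, $i\in\{0,1\}^{p_0}$ and $\sigma\in\{\pm1\}^{b'}$. It takes $b'+O(p_1^2)\le b$ bits. With $\chi_z(j,r)=\sigma_j(-1)^{i\cdot r}$, define
\begin{align*}
g_z(v,x)&=\max_{\varepsilon\in\{\pm1\}^p}\big[\ip\varepsilon v-\chi_z(\kappa(\varepsilon))\,x\big],\\
\psi(v,s;z)&=\tilde g_z(v,s_\ell)+H(|s_\ell|-1)+2\Lambda\sum_{h=1}^pH(|v_h|-4)-\Lambda\ip\xi v .
\end{align*}
For $w=(w',w'')\in\R^p\times\R^k$, let $f=\theta\psi$ with $v=10\sqrt p\,w'$ and $s=4\sqrt k\,w''$. As a function of $w$, $\psi$ has Lipschitz and smoothness constants $O(p\Lambda+k)$. So Assumption~\ref{as:main} holds with $\theta=c/(p^2\sqrt T)$. The box $\|v\|_\infty\le5$, $\|s\|_\infty\le2$ lies in $\W$.

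To draw a task, draw one uniform $\xi$ and $N/T$ independent uniform triples $(\ell,i,\sigma)$. The task is uniform on the resulting examples. Then $\bar R=\theta G$, where $G$ is the average of $\psi$ over all $N$ examples. Outside the box, the slopes of the $H$ terms dominate the other partial derivatives. Clipping to the box therefore does not increase $G$, and $\min_\W G$ is the global minimum. Call the first $\lfloor T/2\rfloor$ tasks early and the others late.

\emph{The query is well separated and nearly uniform.}
Let $\bar\xi$ be the mean of the $T$ vectors $\xi$. From now on, let $\varepsilon_h=\sign\bar\xi_h$, with ties broken by independent fair coins, and let $\kappa=\kappa(\varepsilon)$. Let $\mathcal G$ be the event that $\Lambda|\bar\xi_h|\ge1$ for all $h$.

The characteristic function of the uniform law on $\{-Q,\dots,Q\}$ has modulus at most $e^{-cQ^2x^2}$ for $|x|\le\pi/Q$, and at most $\pi/(2Q|x|)$ for $|x|\le\pi$. By Fourier inversion, the integer $QT\bar\xi_h$ takes each value with probability at most $C/(Q\sqrt T)$. Since $\Lambda|\bar\xi_h|<1$ means $|QT\bar\xi_h|<\sqrt T$, we get $\Pr(\mathcal G^c)\le Cp/Q\le\delta$ for large $C_1$.

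The conditional expectations of $\varepsilon_h$ given the first $\lfloor T/2\rfloor$ tasks and given the last $\lfloor T/2\rfloor$ tasks are centered, independent and identically distributed. By Bessel's inequality, each has second moment at most $1/2$. The coordinates $h$ are independent. So, given the early tasks, the $p_1$ parities are independent, and the bias of each has expected absolute value at most $2^{-p_2/2}\le\delta/p_1$. We can therefore couple $\kappa$ with a uniform query $\kappa^*$, independent of $U$ and of the early tasks and their data, so that $\Pr(\kappa\ne\kappa^*)\le\delta$.

\emph{Reduction to estimating a sum.}
Let $n_\ell$ be the number of examples with index $\ell$, and let $A_\ell$ be the sum of $\chi_z(\kappa)$ over them. Lemma~\ref{lem:env} for the piece $\varepsilon$ gives
\begin{equation}\label{eq:Giid}
G(v,s)\ge\Big[2\Lambda\sum_hH(|v_h|-4)-\ip{\Lambda\bar\xi-\varepsilon}{v}-\frac{p+1}2\Big]+\frac1N\sum_\ell\big[n_\ell H(|s_\ell|-1)-A_\ell s_\ell\big].
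\end{equation}
On $\mathcal G$, Equation~\eqref{eq:wall} shows that the right-hand side has a minimizer with $\varepsilon_hv_h\in[4,5]$ and $|s_\ell|\le2$. Equality holds in~\eqref{eq:Giid} there. Indeed, at the shifted point $(v-\varepsilon,s_\ell+\chi_z(\kappa))$, any other sign vector loses at least $6$ in the first term of $g_z$ and gains at most $6$ in the second. So on $\mathcal G$, the two sides of~\eqref{eq:Giid} have the same minimum.

Let $\Theta$ be the state after the early tasks. Let $U'$ consist of $U$ and the entries $(\xi,\ell,i)$ of the early examples. Let $\mathcal V$ consist of $\Theta$, $U'$, the coins, and the late tasks with their data. The output, $\mathcal G$, $\kappa$ and the $n_\ell$ are functions of $\mathcal V$. Apply~\eqref{eq:wall} to the minimum of~\eqref{eq:Giid}, and also to its conditional expectation at the output. By Jensen's inequality, the difference of the quadratic terms is nonnegative and can be dropped. Since the excess is nonnegative off $\mathcal G$, we obtain
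\begin{equation}\label{eq:reduce}
\frac{\Ex}\theta\ge\frac1N\sum_\ell\E\Big[\mathbf 1_{\mathcal G}\big(|A_\ell|-|\E[A_\ell\mid\mathcal V]|\big)\Big].
\end{equation}
Let $\mu$ be the conditional mean of the early vectors $\sigma$ given $(\Theta,U')$. The rest of $\mathcal V$ is independent of these vectors and of $(\Theta,U')$. Hence $\E[A_\ell\mid\mathcal V]=A_\ell^{\rm late}+\hat A_\ell(\kappa)$, where $A_\ell^{\rm late}$ is the late part of the sum and
\[
\hat A_\ell(j,r)=\sum_{z\text{ early with index }\ell}\mu_{z,j}(-1)^{i_z\cdot r}.
\]

\emph{The early tasks matter.}
For a sum $\Sigma$ of i.i.d.\ centered variables $X$, the mean central limit theorem~\cite{goldstein} gives
\[
\big|\E|\Sigma|-\sqrt{2\operatorname{Var}(\Sigma)/\pi}\big|\le\E|X|^3/\E X^2 .
\]
Given all $\xi$ and the coins, $A_\ell$ is a sum of $N$ i.i.d.\ symmetric variables in $\{0,\pm1\}$ with variance $1/k$, and $A_\ell^{\rm late}$ contains at most $2N/3$ of them. Since $N/k\ge C_0$ is large,
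\begin{equation}\label{eq:matter}
\E\big[\mathbf 1_{\mathcal G}(|A_\ell|-|A_\ell^{\rm late}|)\big]\ge(1-\delta)\Big(\sqrt{2/\pi}\,\big(1-\sqrt{2/3}\big)\sqrt{N/k}-2\Big)\ge0.1\sqrt{N/k}.
\end{equation}

\emph{The learner cannot recall them.}
If the early strings $i_z$ are distinct, the average of $\sum_\ell\hat A_\ell(\kappa^*)^2$ over $\kappa^*$ equals $\|\mu\|^2/b'$. They fail to be distinct with probability at most $N^{-2}$, and the sum never exceeds $N^2$. Lemma~\ref{lem:memory} thus gives
\[
\sum_\ell\E\hat A_\ell(\kappa^*)^2\le2m'b/b'+1\le9m' .
\]
Moreover, $\hat A_\ell(\kappa)$ is a conditional expectation of the early part of $A_\ell$, so $\E\hat A_\ell(\kappa)^2\le N/k$. Splitting according to whether $\kappa=\kappa^*$ and using the Cauchy--Schwarz inequality, we get for large $C_0$
\begin{equation}\label{eq:recall}
\frac1k\sum_\ell\E|\hat A_\ell(\kappa)|\le\sqrt{9m'/k}+\sqrt{\delta N/k}\le0.02\sqrt{N/k}.
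\end{equation}

Combining~\eqref{eq:reduce}, \eqref{eq:matter} and~\eqref{eq:recall} gives
\[
\Ex\ge0.08\,\theta\sqrt{k/N}\ge\frac{c}{p^2\,T^{1/4}\sqrt{m'}} .
\]
Since $p^2\le Cp_1^3\le C\log^3(m'b)$ and the dimension is $p+k$, the theorem follows.
\end{proof}

\end{document}
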